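# Self-Excitation of Gaussian Network Plants in Adaptive Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the plant $\dot x=Ax+B(f(x)+u)$, where $A$ is Hurwitz, the single input pair $(A,B)$ is controllable, and $f$ is a finite sum of Gaussian radial basis functions. Standard conditions for persistency of excitation ask the trajectory to keep returning near the center of every regressor. For these plants no such visits are needed. This paper proves that 1) when $u=0$, any family of two or more Gaussian regressors with a common width and distinct centers is persistently excited if and only if the positive limit set contains no equilibrium, and 2) when $f$ has at least two terms, all of one width, a single sinusoid with frequency outside an explicit finite set excites every such family from every initial state. It also proves that 3) if such an $f$ has a unique highest and a unique lowest center in the direction of $B$, then in both of these excited regimes the estimator in the Gaussian reproducing kernel Hilbert space of that width converges to $f$ uniformly on every compact subset of $\mathbb R^d$. The results hold in every dimension and for all nonzero weights. They assume exact measurements and give no lower bound on the level of excitation.

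## 1. Introduction

### 1.1 Motivation: Excitation Generated by the Plant

Bobade, Majumdar, Pereira, Kurdila and Ferris [1] introduced an adaptive estimator that evolves in a reproducing kernel Hilbert space (RKHS) $H$. Their model problem is the case $u=0$ of

$$\dot x(t)=Ax(t)+B\big(f(x(t))+u(t)\big),\qquad x(t)\in\mathbb R^d,\quad B\in\mathbb R^d, \tag{1.1}$$

in which $f$ is unknown. They sought convergence of the estimate to $f$ over the spatial domain, and obtained it under a persistency of excitation (PE) hypothesis.

That hypothesis asks for a trace class operator to be coercive, so it cannot hold when $H$ is infinite dimensional. Even for finitely many regressors, PE is a condition on a trajectory that the unknown function itself produces. It is therefore natural to ask when the plant supplies the excitation on its own. We answer this question when $f$ is a Gaussian network, the class used to formulate the numerical examples in [1].

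### 1.2 Related Research

#### 1.2.1 Excitation of Radial Basis Functions

Kurdila, Narcowich and Ward [2] prove PE for radial basis functions when the trajectory spends a definite time near each center in every time window. Wang and Hill [3] show that a periodic orbit excites the lattice centers close to it, which yields identification along the orbit. The recent extension [4] of that theory is also local.

For linear plants, the number of input frequencies needed grows with the number of parameters [5]. Lin and Kanellakopoulos [6] showed that nonlinearities can reduce this requirement in tracking problems, where the designer prescribes the limiting output. In (1.1) the trajectory is not prescribed.

#### 1.2.2 Excitation in an RKHS

Guo, Paruchuri and Kurdila [7] replace the hypothesis of [1] with a partial PE condition and prove convergence over the excited set. If $H$ contains enough bump functions, that set lies in the positive limit set [8]. The Gaussian RKHS lacks the required separation property, as noted in [9]. We show that its estimator can converge far from the limit set.

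#### 1.2.3 Identifiability from One Trajectory

Shumaylov et al. [10] show that an analytic vector field is determined by one trajectory if it is chaotic on an attractor of dimension greater than $d-1$. They also characterize identifiability through the absence of analytic semi-invariants. Boullé et al. [11] prove a zero-one law for the recovery of dictionary coefficients from one experiment. For a given nonchaotic trajectory, one must still decide whether some candidate function vanishes on it. Theorems 1 and 2 decide this for explicit classes of plants, without perturbing the plant or randomizing the initial state.

#### 1.2.4 Adaptive Estimation in $\mathbb R^d\times\mathbb R^n$ and $\mathbb R^d\times H$

Let $A^TP+PA=-Q$ with $Q>0$. The estimator of [1], with the known input included, is

$$\dot{\hat x}=A\hat x+B\big(E_{x(t)}\hat f+u\big),\qquad \dot{\hat f}=\Gamma^{-1}(BE_{x(t)})^*P(x-\hat x). \tag{1.2}$$

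Here $E_x$ is evaluation at $x$, and $\Gamma$ is bounded, self-adjoint and coercive. If $f=\alpha^{*T}\phi$ for known regressors $\phi=(\phi_1,\dots,\phi_n)^T$, the conventional estimator is

$$\dot{\hat x}=A\hat x+B\big(\hat\alpha^T\phi(x)+u\big),\qquad \dot{\hat\alpha}=\Gamma^{-1}\phi(x)B^TP(x-\hat x). \tag{1.3}$$

The regressors are *PE* if there are $t_0,\Delta,\gamma>0$ such that

$$\int_t^{t+\Delta}\phi(x(r))\phi(x(r))^T\,dr\ \ge\ \gamma I\qquad\text{for all }t\ge t_0. \tag{1.4}$$

### 1.3 Overview of Our Results

Throughout, $A$ is Hurwitz, $(A,B)$ is controllable, $u$ is a real trigonometric polynomial, and $f$ is a Gaussian network. The two main theorems concern a trajectory that is not contained in an affine hyperplane.

Theorem 1 states that the exponentials $e^{\eta\cdot x(t)}$, $\eta\in\mathbb C^d$, are linearly independent along it. There is no restriction on the centers, weights or widths of the network, so lattices are included.

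Theorem 2 states that no nonzero entire function vanishes on it. This requires at least two terms, a common width, and unique extreme centers in the directions $\pm B$.

Theorems 3 and 4 draw the consequences for (1.3) and (1.2). In particular, a limit cycle of any Gaussian network plant persistently excites Gaussians of a common width centered at any distinct points of $\mathbb R^d$.

The proof of Theorem 1 combines Ax's theorem [12], the independence argument for exponentials of Ostrowski and Kolchin [13], and Dwork's device of expanding at a generic point [14]. The proof of Theorem 2 continues the trajectory to complex time. It uses the idea, familiar from holomorphic foliations [15], that holonomy maps close to the identity act like vector fields.

## 2. Gaussian Networks and Their Trajectories

For complex vectors, $x\cdot y=\sum x_iy_i$ is bilinear and $|x|$ is the Hermitian norm. The imaginary unit is $\mathrm i$, and $D=d/dt$. A *Gaussian network* is a function

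$$f(x)=\sum_{i=1}^N\alpha_ie^{q_i(x)},\qquad q_i(x)=-\frac{(x-\xi_i)\cdot(x-\xi_i)}{2\sigma_i^2},$$

with nonzero real weights $\alpha_i$ and distinct pairs $(\xi_i,\sigma_i)\in\mathbb R^d\times(0,\infty)$. Trajectories of (1.1) are real analytic and bounded on $[0,\infty)$.

If all widths equal $\sigma$, then $f$ belongs to the RKHS $H$ of the kernel $k(x,y)=e^{-|x-y|^2/2\sigma^2}$. Members of $H$ extend to entire functions on $\mathbb C^d$. The kernel functions satisfy $\|k_x\|_H=1$ and $\|k_x-k_y\|_H\le|x-y|/\sigma$.

**Definition 1.** A network is *pointed* if $N\ge2$, its widths are equal, and the numbers $B\cdot\xi_i$ have exactly one maximizer and exactly one minimizer.

We use Borel's theorem in Nevanlinna's form [16, Theorem 1.51]. Suppose that $\sum_ja_je^{g_j}\equiv0$ has at least two terms, with $a_j,g_j$ entire and $g_j-g_l$ nonconstant for $j\neq l$. If the Nevanlinna characteristics satisfy $T(r,a_m)=o(T(r,e^{g_j-g_l}))$ for all $m$ and all $j\ne l$, then every $a_j$ vanishes.

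**Lemma 1.** *Let $x$ be a trajectory of (1.1).*

*(i) If $x$ lies in an affine hyperplane, it is an entire function of exponential type.*

*(ii) If $x$ is entire of exponential type, then $f(x(t))$ is constant. If also $N\ge2$ and the widths are equal, then $(\xi_i-\xi_j)\cdot x(t)$ is constant for some $i\ne j$.*

*Proof.* Put $F(t)=f(x(t))$, and let $\chi_A$ be the characteristic polynomial of $A$. Then

$$\chi_A(D)\,x=\operatorname{adj}(DI-A)B\,(F+u). \tag{2.1}$$

Suppose $\eta\cdot x$ is constant with $\eta\ne0$. By controllability, the polynomial $\eta^T\operatorname{adj}(sI-A)B$ is nonzero. Hence $F+u$ is an exponential polynomial, and so is $x$. This proves (i).

In (ii), $F$ has exponential type by (1.1). In the identity $F=\sum\alpha_ie^{q_i(x(t))}$, collect the terms whose exponents differ by constants. This gives

$$(c_0-F)\,e^0+\sum_jc_je^{g_j}=0,$$

with constants $c_j$ and with all differences of exponents nonconstant. Each such difference $g$ is bounded on $[0,\infty)$, so it is transcendental and $T(r,e^g)/r\to\infty$. Since $T(r,F)=O(r)$, Borel's theorem gives $F=c_0$ and $c_j=0$ for $j\ge1$.

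Thus every term with a nonconstant exponent was collected with another term. When $N\ge2$, some $q_i-q_j$ with $i\ne j$ is therefore constant along $x$. For equal widths this is the last assertion. $\square$

## 3. Linear Independence Along Trajectories

**Theorem 1.** *Let $f$ be any Gaussian network, and let $x$ be a trajectory of (1.1) that lies in no affine hyperplane. Then the functions $e^{\eta\cdot x(t)}$, $\eta\in\mathbb C^d$, are linearly independent on every time interval. In particular, so are Gaussians with any common width and distinct centers, evaluated along $x$.*

The proof rests on Ax's theorem [12]. If $r\ge1$ and the analytic germs $v_1,\dots,v_r$ are linearly independent over $\mathbb Q$ modulo constants, then

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(v_1,\dots,v_r,e^{v_1},\dots,e^{v_r})\ge r+1. \tag{3.1}$$

*Proof.* Suppose that there is a relation

$$\sum_{j=0}^mc_je^{y_j}=0,\qquad y_j=\eta_j\cdot x(t), \tag{3.2}$$

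with distinct $\eta_j$ and nonzero $c_j$. Take $m$ minimal among all such relations, and divide by one term so that $\eta_0=0$.

Write $q_i$ for $q_i(x(t))$ and $F=\sum_i\alpha_ie^{q_i}$. After discarding terms, we may assume that no nonempty subsum of $F$ vanishes identically. Possibly no terms remain.

Let $\mathbb K_0$ be the field generated over $\mathbb C$ by the germs $e^{y_j}$ and $e^{q_i}$. Let $\mathbb K$ be generated over $\mathbb K_0$ by the components of $x$, by $u$, and by the derivatives of $u$. This field is finitely generated and closed under $D$.

*Claim. Each $y_j$, and each difference $\sigma_i^2q_i-\sigma_l^2q_l$, is algebraic over $\mathbb K_0$.*

The Claim proves the theorem. Indeed, the $y_j$ and $q_i$ generate a free abelian group modulo constants. Let $v_1,\dots,v_r$ be a basis of it. The $y_j$ are distinct modulo constants because $x$ lies in no hyperplane. So $r\ge1$, and (3.2) is a nontrivial Laurent polynomial relation among the $e^{v_l}$. Hence $\operatorname{trdeg}\mathbb K_0\le r-1$. By the Claim, all the $v_l$ become algebraic once at most one $q_i$ is adjoined to $\mathbb K_0$. The left side of (3.1) is then at most $r$, a contradiction.

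Suppose now that an element $v$ listed in the Claim is transcendental over $\mathbb K_0$. Complete it to a transcendence basis of $\mathbb K$ over $\mathbb K_0$, and extend to $\mathbb K$ the absolute value given by the degree in $v$. We obtain a non-archimedean absolute value $|\cdot|_*$ with

$$|v|_*>1,\qquad |\varphi|_*=1\quad\text{for all nonzero }\varphi\in\mathbb K_0 .$$

Let $\mathbb F$ be a complete, algebraically closed, valued extension of $\mathbb K$. We reach a contradiction in five steps.

**Step 1: power series.** The map

$$\mathcal T:\mathbb K\to\mathbb F[[s]],\qquad \mathcal T\varphi=\sum_{n\ge0}(D^n\varphi)\frac{s^n}{n!},$$

is an injective homomorphism of $\mathbb C$-algebras that carries $D$ to $d/ds$. It satisfies $\mathcal Te^w=e^w\exp(\mathcal Tw-w)$ for $w=y_j,q_i$.

Set $\|\sum a_ns^n\|_\rho=\sup_n|a_n|_*\rho^n$. Let $\mathcal O_h$ be the ring of series for which this norm is finite for all $\rho<h$. Nonzero integers have absolute value one. Therefore differentiation preserves $\mathcal O_h$, and integration from zero, denoted $J$, multiplies $\|\cdot\|_\rho$ by $\rho$.

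Variation of constants gives

$$\mathcal Tx=x^0+\sum_{n\ge1}A^{n-1}B\,J^n\mathcal TF, \tag{3.3}$$

where $x^0$ solves $dx^0/ds=Ax^0+B\mathcal Tu$ with constant term $x\in\mathbb K^d$. The coefficients of $x^0$ are bounded, because $u$ satisfies a linear differential equation with coefficients in $\mathbb C$.

Put $l_j=\eta_j\cdot(x^0-x)$. Let $h$ be the largest number in $(0,1]$ such that $\|l_j\|_h\le1$ for all $j$. The $l_j$ have no constant term, so $\|l_j\|_\rho<1$ for $\rho<h$.

**Step 2: $\mathcal TF$ belongs to $\mathcal O_h$.** By controllability there is a least $\nu\ge1$ for which the numbers $b_j=\eta_j\cdot A^{\nu-1}B$ are not all zero. With $U=J^\nu\mathcal TF$, equation (3.3) gives

$$\mathcal Ty_j-y_j=l_j+b_jU+R_jU,\qquad R_j=\sum_{n>\nu}(\eta_j\cdot A^{n-1}B)J^{n-\nu}.$$

The element $\mu=\sum_jc_jb_je^{y_j}$ of $\mathbb K_0$ is nonzero, since $b_0=0$ and $m$ is minimal. Write $\exp_2(w)=e^w-1-w$. Applying $\mathcal T$ to (3.2) yields

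$$U=-\mu^{-1}\sum_jc_je^{y_j}\Big[l_j+R_jU+\exp_2(l_j+b_jU+R_jU)\Big]. \tag{3.4}$$

Fix $\rho<h$, and let $\delta<1$ be the largest of $\rho$ and the norms $\|l_j\|_\rho$. Each $R_j$ has norm at most $\rho$. By the ultrametric inequality, the right side of (3.4) is a contraction, with constant $\delta$, of the complete ball $\{U:U(0)=0,\ \|U\|_\rho\le\delta\}$.

Equation (3.4) also determines the coefficients of $U$ recursively. So $J^\nu\mathcal TF$ is the fixed point of this contraction. It follows that $\mathcal TF$, the components of $\mathcal Tx$, and the $\mathcal Tq_i$ lie in $\mathcal O_h$.

**Step 3: bounds on the network terms.** We show that

$$\|\mathcal TF\|_h\le1,\qquad\|\mathcal Tq_i-q_i\|_h\le1. \tag{3.5}$$

Let $\mathcal M\subset\mathbb F((s))$ be the fraction field of $\mathcal O_h$. Consider nonzero series whose logarithmic derivatives lie in $\mathcal M$ and whose pairwise ratios do not. Such series are linearly independent over $\mathcal M$. To see this, take a shortest relation and absorb its coefficients, so that $\sum\psi_i=0$ and $\psi_i'=a_i\psi_i$ with $a_i\in\mathcal M$. The relation $\sum(a_i-a_1)\psi_i=0$ is shorter. Hence all the $a_i$ agree and the ratios are constants, a contradiction.

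Apply this fact to $\mathcal TF=\sum\alpha_i\mathcal Te^{q_i}$, grouping terms whose ratios lie in $\mathcal M$. A group that lies outside $\mathcal M$ must sum to zero. No subsum vanishes, so every $\psi=\mathcal Te^{q_i}$ lies in $\mathcal M$.

Take $\rho<h$ in the value group of $\mathbb F$, which is dense. By Weierstrass preparation [17, Chapter 5], on the closed disc of radius $\rho$ the function $\psi$ is a rational function times a unit. Its logarithmic derivative is analytic, so it has no zero or pole there and is itself a unit. Units satisfy $\|\psi-\psi(0)\|_\rho<|\psi(0)|_*$, and here $|\psi(0)|_*=1$. Thus $\|\psi\|_\rho=1$ and

$$\|\mathcal Tq_i-q_i\|_\rho=\|\log(\psi/\psi(0))\|_\rho<1.$$

Letting $\rho\uparrow h$ proves (3.5).

**Step 4: $h=1$.** Suppose that $h<1$. The coefficients of the $l_j$ are bounded. So only finitely many of their terms have norm one at radius $h$, and at least one does. In particular, $h=|\lambda|_*$ for some $\lambda\in\mathbb F$.

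Replace $s$ by $\lambda s$ and reduce to the residue field of $\mathbb F$, which contains $\mathbb K_0$. By (3.5), the sum in (3.3) has norm at most $h<1$ and reduces to zero. Hence $\mathcal Ty_j-y_j$ reduces to a polynomial $\pi_j(s)$ without constant term. We have $\pi_0=0$, and some $\pi_j$ is nonzero. Relation (3.2) becomes

$$\sum_jc_je^{y_j}\exp\pi_j(s)=0 .$$

In characteristic zero, exponentials of distinct polynomials without constant term are linearly independent. So the terms of (3.2) with $\pi_j=0$ sum to zero. This contradicts the minimality of $m$.

**Step 5: conclusion.** Since $h=1$, equations (3.3) and (3.5) give $|D^nF|_*\le1$ for $n\ge0$ and $|D^nv|_*\le1$ for $n\ge1$.

The element $v$ is an affine function of $x$. Choose a polynomial $\chi_u$ with $\chi_u(0)\ne0$ such that $\chi_u(D)u$ is constant. By (2.1),

$$(\chi_u\chi_A)(D)\,v=b(D)F+c$$

for some complex polynomial $b$ and constant $c$. Since $A$ is invertible, $\chi_u(0)\chi_A(0)\ne0$. Solving for $v$ gives $|v|_*\le1$, which is the required contradiction. $\square$

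## 4. Uniqueness for Entire Functions

Theorem 1 concerns finite combinations of Gaussians. The estimator (1.2) calls for the same conclusion for all of $H$.

**Theorem 2.** *Let $f$ be a pointed network, and let $x$ be a trajectory of (1.1) that lies in no affine hyperplane. If an entire function on $\mathbb C^d$ vanishes on an arc of $x$, then it vanishes identically.*

Thus any arc of such a trajectory determines $f$ among all entire functions.

### 4.1 Continuation to Complex Time

After a dilation, a rotation, and a rescaling of $f$ and $u$, we may take $\sigma=1$ and $B=e_d$. Write $x=(z,p)\in\mathbb C^{d-1}\times\mathbb C$ and $\xi_i=(\xi_i',\beta_i)$. Number the centers so that $\beta_1$ is the unique minimum and $\beta_N$ the unique maximum.

With $\zeta=(t,z)$, the plant becomes

$$\dot\zeta=v_0(\zeta)+pv_1,\qquad\dot p=\ell(\zeta,p)+f(z,p),$$

where $v_0=(1,Mz)$, $v_1=(0,b)$, and $\ell$ is a linear function of $x$ plus $u(t)$. The pair $(M,b)$ is controllable by the Hautus test. Moreover,

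$$f(z,p)=e^{-(z\cdot z+p^2)/2}S(z,p),\qquad S(z,p)=\sum_i\gamma_ie^{\xi_i'\cdot z+\beta_ip},\quad\gamma_i\ne0 .$$

By Dirichlet's approximation theorem there are $s_j\to\infty$ with $e^{\mathrm i\beta_is_j}\to1$ for all $i$. Therefore

$$S(z,p+\mathrm is_j)\to S(z,p)\quad\text{locally uniformly in }(z,p). \tag{4.1}$$

Let $\mathcal L\subset\mathbb C^{d+1}$ be the complex integral curve, or *leaf*, through $(0,x(0))$. It is invariant under complex conjugation. An entire function that vanishes on an arc of $x$ vanishes on $\mathcal L$. Where $\ell+f\ne0$, a path in the $p$-plane lifts to $\mathcal L$ by solving

$$\frac{d\zeta}{dp}=\frac{v_0(\zeta)+pv_1}{\ell+f}. \tag{4.2}$$

Put $\varrho(\zeta)=e^{\bar\omega|t|}+|z|$, where $\bar\omega\ge0$ bounds the frequencies of $u$. Fix $C_0$ such that $|\ell|+|v_0+pv_1|\le C_0(\varrho+|p|)$. Fix $r_0>0$ such that a displacement of $\zeta$ by at most $r_0$ at most doubles $\varrho$.

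Because $f$ is pointed, for all sufficiently large $L$,

$$|\operatorname{Re}p|\ge L\varrho/2\quad\Longrightarrow\quad|f-f_*|\le|f_*|/2. \tag{4.3}$$

Here $f_*$ is term $N$ of the network if $\operatorname{Re}p>0$, and term $1$ otherwise.

**Definition 2.** A *vertical end* is a curve $(\zeta(s),a+\mathrm is)$ in $\mathcal L$, with $a$ real and $s\ge s_0$, such that $\zeta(s)\to\zeta^*$ as $s\to\infty$ and $|a|\ge L\varrho/2$ on a neighborhood of $\zeta^*$.

### 4.2 Existence of a Vertical End

**Lemma 2.** *For sufficiently large $L$ and $K$, the following holds. If $\mathcal L$ contains a point with $|\operatorname{Re}p|\ge L\varrho$ and $|f|\ge K|p|$, then it has a vertical end.*

*Proof.* Write the point as $(\zeta_0,a+\mathrm is_0)$. By conjugation we may assume $s_0\ge0$. At this point $|f_*|\ge\frac23K|p|\ge1$, and

$$2\log|f_*/\alpha_*|\le s_0^2-(a-\beta_*)^2+|z-\xi_*'|^2 .$$

Since $|z|\le|a|/L$ and $|a|\ge L$, this forces $s_0\ge|a|/2$ when $L$ is large.

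Lift the half-line $p=a+\mathrm is$, $s\ge s_0$, for as long as $|\zeta-\zeta_0|<r_0$ and $|f_*|>K|p|/2$. On this part of the lift, (4.3) applies and $\varrho\le2|a|/L\le|p|$. If $K\ge16C_0$, then

$$|\ell+f|\ge\frac{|f_*|}4,\qquad\Big|\frac{d\zeta}{ds}\Big|\le\frac{8C_0|p|}{|f_*|}\le1 .$$

We also have $s\ge L/2$ and $|z|\le4s/L$. Hence, for large $L$,

$$\frac d{ds}\log\frac{|f_*|}{|p|}\ \ge\ s-|z-\xi_*'|-1\ \ge\ 1 .$$

So $|f_*|/|p|\ge\frac23Ke^{s-s_0}$, and the curve $\zeta(s)$ has length at most $12C_0/K$. Choose $K$ so that this is less than $r_0$. The lift then exists for all $s\ge s_0$ and is a vertical end. $\square$

**Lemma 3.** *If $\mathcal L$ has no vertical end, then $x$ is entire of exponential type.*

*Proof.* Let $R\le\infty$ be the radius of convergence of $x$ at $t=0$. By Lemma 2, $|\dot p|\le C|p|$ wherever $|\operatorname{Re}p|\ge L\varrho$. Also $|\dot z|\le C|x|$ everywhere.

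Along a ray, integrate the bound on $\dot z$ from zero. Integrate the bound on $\dot p$ from the last time at which $|\operatorname{Re}p|\le L\varrho$, or from zero if there is no such time. At $t=re^{\mathrm i\vartheta}$ with $r<R$, this gives

$$|z|+|\operatorname{Re}p|\le Ce^{\bar\omega r}+C\int_0^r|x(r'e^{\mathrm i\vartheta})|\,dr'. \tag{4.4}$$

Let $m(r)$ be the $L^2$ mean of $|x|$ over the circle $|t|=r$. Since $p(0)$ is real, Parseval's identity shows that the $L^2$ mean of $p$ is at most $\sqrt2$ times that of $\operatorname{Re}p$. Thus (4.4) and Minkowski's inequality give

$$m(r)\le Ce^{\bar\omega r}+C\int_0^rm(r')\,dr'.$$

By Gronwall's inequality, $m(r)\le Ce^{Cr}$. If $R=\infty$, the lemma follows.

Suppose that $R<\infty$. The bound on $m$ implies $|x(t)|\le C(R-|t|)^{-1/2}$, which is integrable along radii. So on each radius $\zeta$ converges, and $\operatorname{Re}p$ is bounded by (4.4).

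On some radius $x$ is unbounded, since otherwise the solution would continue past every boundary point. After conjugation, on this radius $\zeta\to\zeta^*$, $|\operatorname{Re}p|\le a$, and $\operatorname{Im}p$ is unbounded above. Enlarge $a$ so that $a>L\varrho(\zeta^*)$.

Choose $s'$ such that $S(z^*,\cdot)$ has no zero on the segment $[-a,a]+\mathrm is'$. Put $s=s'+s_j$. By (4.1), for large $j$ and for $\zeta$ in a fixed neighborhood of $\zeta^*$, we have $|f|\ge ce^{s^2/2}$ on $[-a,a]+\mathrm is$.

The function $p(t)$ meets these segments at times that tend to the end of the radius. From such a point, lift the segment to its right endpoint. By (4.2), $\zeta$ moves by $o(1)$. For large $j$ the endpoint satisfies the hypothesis of Lemma 2, a contradiction. $\square$

### 4.3 Loops Around Zeros of the Network

*Proof of Theorem 2.* By Lemma 1(ii), $x$ is not entire of exponential type. Lemma 3 therefore supplies a vertical end, with data $a$ and $\zeta^*$.

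For $\zeta$ near $\zeta^*$ and $p=a+\mathrm is$, the right side of (4.2) and its $\zeta$-derivatives are $O(se^{-s^2/2})$. We may thus solve (4.2) backward from $s=\infty$ by successive approximation. For each $\theta$ in a small open ball $\mathcal B$ about $\zeta^*$, there is a unique solution $Z(s,\theta)$, defined for large $s$, that tends to $\theta$. It is holomorphic in $\theta$, and

$$Z(s,\cdot)=\mathrm{id}+O(e^{-s^2/2})\quad\text{in }C^1(\mathcal B). \tag{4.5}$$

Let $\Sigma$ be the set of $\theta\in\mathcal B$ whose solution lies in $\mathcal L$. It contains $\zeta^*$. Let $\mathcal I$ be the ideal of holomorphic functions on $\mathcal B$ that vanish on $\Sigma$. We show that $\mathcal I$ is closed under differentiation along $v_0$ and along $v_1$.

Fix $w\in\mathcal I$ and $\theta=(t,z)\in\Sigma$. The exponential sum $S(z,\cdot)$ has nonzero coefficients at the distinct frequencies $\beta_1$ and $\beta_N$. By Hadamard's factorization theorem it has zeros. Choose a zero $\kappa$ of least multiplicity $\nu$. Let $\Lambda$ be a loop, avoiding all the zeros, that runs from $a$ to a small circle about $\kappa$, goes once around it, and returns along the same path.

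Take $s=s_j$ large and put $\epsilon=e^{-s^2/2}$. Write $O^*(\epsilon^n)$ for a quantity bounded by $\epsilon^ne^{Cs}$, with $C$ independent of $j$. By (4.1), on $\Lambda+\mathrm is$ and for $\zeta$ in a fixed neighborhood of $\theta$,

$$\frac1f=O^*(\epsilon),\qquad\frac1{\ell+f}-\frac1f=O^*(\epsilon^2).$$

The same bounds hold for the $\zeta$-derivatives.

Lift the loop $\Lambda+\mathrm is$ starting from $Z(s,\theta)$. The whole lift stays within $O^*(\epsilon)$ of $\theta$. By (4.5), it ends at $Z(s,\theta')$ for some $\theta'\in\Sigma$, and

$$\theta'=\theta+\tau_0v_0(\theta)+\tau_1v_1+O^*(\epsilon^2),\qquad\tau_n=\oint_{\Lambda+\mathrm is}\frac{p^n\,dp}{f(z,p)}. \tag{4.6}$$

By (4.1) and Hurwitz's theorem, $S(z,\cdot+\mathrm is)$ has zeros of total multiplicity $\nu$ inside the small circle. Since $\nu$ is the least multiplicity, they form a single zero $\kappa_j$, and $\kappa_j\to\kappa$. Near $\kappa$ we can write

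$$\frac1{f(z,q+\mathrm is)}=\frac{\epsilon\,e^{\mathrm isq}\,\psi_j(q)}{(q-\kappa_j)^\nu},$$

where the holomorphic functions $\psi_j$ converge to some $\psi$ with $\psi(\kappa)\ne0$. The residue theorem gives

$$\tau_0=2\pi\mathrm i\,\epsilon\,e^{\mathrm is\kappa_j}\frac{(\mathrm is)^{\nu-1}}{(\nu-1)!}\big(\psi(\kappa)+o(1)\big),\qquad\tau_1=\big(\mathrm is+O(1)\big)\tau_0 .$$

In particular, $|\tau_0|\ge\epsilon e^{-Cs}$.

Now expand the identity $w(\theta')-w(\theta)=0$ using (4.6), and divide by $\tau_0$. We obtain

$$(v_0w)(\theta)+\big(\mathrm is+O(1)\big)(v_1w)(\theta)=O^*(\epsilon).$$

Letting $j\to\infty$ gives first $(v_1w)(\theta)=0$ and then $(v_0w)(\theta)=0$, as required.

It follows that $\mathcal I$ is closed under the iterated Lie brackets of $v_0$ and $v_1$. These include the constant fields $(0,M^nb)$, which span the $z$-directions. Together with $v_0$, they also yield $\partial/\partial t$. Every derivative of a member of $\mathcal I$ therefore vanishes at $\zeta^*$, and so $\mathcal I=\{0\}$.

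Finally, let $g$ be entire and vanish on an arc of $x$. Regard it as a function of $(\zeta,p)$. For each large $s$, the function $\theta\mapsto g(Z(s,\theta),a+\mathrm is)$ belongs to $\mathcal I$. By (4.5), $g(\cdot,a+\mathrm is)$ vanishes on an open set. This holds for all large $s$, so $g\equiv0$. $\square$

## 5. Persistency of Excitation and Convergence

We consider two operating conditions.

- **(U)** The plant is unforced: $u=0$.
- **(F)** The network has $N\ge2$ and a common width, and $u=u_0\sin\omega t$ with $u_0\ne0$ and $\omega>0$. The frequency satisfies
$$(\xi_i-\xi_j)^T(\mathrm i\omega I-A)^{-1}B\ne0\quad\text{for all }i\ne j. \tag{5.1}$$

Each transfer function in (5.1) has a nonzero real numerator of degree at most $d-1$. So (5.1) excludes finitely many frequencies, and none when $d\le2$.

Let $\Omega^+$ be the positive limit set of $x$. Every sequence $t_m\to\infty$ has a subsequence along which $x(t_m+\cdot)$ converges locally uniformly to some $y$. This *limit trajectory* is bounded on $\mathbb R$ and solves (1.1), possibly with a phase shift in the input.

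**Lemma 4.** *Under (U), a nonconstant limit trajectory lies in no affine hyperplane. Under (F), no limit trajectory does.*

*Proof.* If $y$ lies in a hyperplane, then $f(y(t))$ is constant by Lemma 1. So $y$ is the unique bounded solution of a linear system with Hurwitz matrix. Under (U) it is constant. Under (F) it has the form

$$y(t)=y^*+u_0\operatorname{Im}\big(e^{\mathrm i(\omega t+\varphi)}(\mathrm i\omega I-A)^{-1}B\big).$$

Lemma 1 also makes some $(\xi_i-\xi_j)\cdot y$ constant, which contradicts (5.1). $\square$

The estimator (1.3) is the case of (1.2) with kernel $\phi(x)^T\phi(y)$. For both estimators put $\tilde x=x-\hat x$, $\tilde f=f-\hat f$, and

$$V=\tilde x^TP\tilde x+(\Gamma\tilde f,\tilde f).$$

As in [1, Theorem 2], $\dot V=-\tilde x^TQ\tilde x$. Hence the errors are bounded, and $\tilde x\to0$ by Barbalat's lemma. The next lemma is the usual invariance argument.

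**Lemma 5.** *Suppose that $t_m\to\infty$, that $x(t_m+\cdot)\to y$ locally uniformly, and that $\tilde f(t_m)\to g$ weakly. Then $g(y(t))=0$ for all $t$.*

*Proof.* Since $\tilde x\to0$, we have $\dot{\tilde f}\to0$. So $\tilde f(t_m+r)\to g$ weakly for each $r$, while $k_{x(t_m+r)}\to k_{y(r)}$ in norm. Integrate $\dot{\tilde x}=A\tilde x+BE_{x}\tilde f$ from $t_m$ to $t_m+t$. Dominated convergence gives $B\int_0^tg(y(r))\,dr=0$ for every $t$. $\square$

### 5.1 Convergence in $\mathbb R^d\times\mathbb R^n$

**Theorem 3.** *Let $f$ be a Gaussian network. Let $\phi_1,\dots,\phi_n$, with $n\ge2$, be Gaussians with a common width and arbitrary distinct centers.*

*(i) Under (U), the regressors are PE if and only if $\Omega^+$ contains no equilibrium. Under (F), they are PE for every initial state.*

*(ii) Suppose $f=\alpha^{*T}\phi$. In the PE cases of (i), the estimator (1.3) satisfies $\hat\alpha(t)\to\alpha^*$ exponentially. Under (U), $\hat\alpha(t)\to\alpha^*$ whenever $x(t)$ does not converge to an equilibrium.*

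*Proof.* (i) Fix any $\Delta>0$, and suppose that (1.4) fails for all $t_0$ and $\gamma$. By compactness there are a unit vector $c$ and a limit trajectory $y$ with $c^T\phi(y(t))=0$ on $[0,\Delta]$. By Lemma 4 and Theorem 1, this is impossible under (F), and under (U) it forces $y$ to be an equilibrium.

Conversely, suppose under (U) that $x(t_m)$ tends to an equilibrium. Then the matrices in (1.4) at $t=t_m$ tend to a matrix of rank one, so PE fails.

(ii) The function $\phi(x(t))$ and its derivative are bounded. PE then implies exponential stability of the error equations [18, Section 2.6].

For the last assertion, note that the equilibria are the points $-sA^{-1}B$ with $s=f(-sA^{-1}B)$. There are finitely many, because $f$ is bounded and analytic. The set $\Omega^+$ is connected. So if $x(t)$ does not converge, there is a nonconstant limit trajectory. Lemmas 4 and 5 and Theorem 1 give $\hat\alpha(t_m)\to\alpha^*$ along the corresponding times. Hence $V(t_m)\to0$, and $V$ is nonincreasing. $\square$

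### 5.2 Convergence in $\mathbb R^d\times H$

**Theorem 4.** *Let $f$ be a pointed network, and let $H$ be the Gaussian RKHS of the same width. Assume one of the following:*

- *condition (F);*
- *condition (U), with $x(t)$ not convergent and every equilibrium in $\Omega^+$ hyperbolic.*

*Then, for all initial estimates, the solution of (1.2) satisfies $\hat f(t)\to f$ weakly in $H$ and uniformly on compact subsets of $\mathbb R^d$. If in addition $\int_0^\infty|x-y|\,dt<\infty$ for a periodic solution $y$ of (1.1), then*

$$\lim_{t\to\infty}\|f-\hat f(t)\|_H=0 .$$

*Proof.* Give $\mathbb R^d\times H$ the norm $\sqrt V$. Let $U_x(t,s)$ be the evolution operator of the error equations along the path $x$. These operators are contractions, and their generator is Lipschitz in $x$. Duhamel's formula gives

$$\|U_x(t,s)-U_y(t,s)\|\le C\int_s^t|x(r)-y(r)|\,dr. \tag{5.2}$$

*Weak convergence.* Let $t_m\to\infty$ with $\tilde f(t_m)\to g$ weakly, and pass to a limit trajectory. Lemmas 4 and 5 and Theorem 2 give $g=0$, unless (U) holds and $x(t_m)$ tends to an equilibrium $x^*$.

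In that remaining case, take $0<\delta<\limsup|x(t)-x^*|$ so small that no other equilibrium lies within distance $\delta$ of $x^*$. Let $t_m'$ be the last time before $t_m$ at which $|x-x^*|=\delta$. Then $t_m'\to\infty$, and $\tilde f(t_m')\to0$ weakly by the case already treated.

Set $I_m=\int_{t_m'}^{t_m}|x-x^*|\,dt$. Apply variation of constants forward on the stable subspace of $x^*$ and backward on its unstable subspace. This gives $I_m\le C\delta+C\delta I_m$. Hence $I_m\le C\delta$ for small $\delta$.

The evolution along the constant path $x^*$ fixes every pair $(0,g_0)$ with $g_0(x^*)=0$. The error at time $t_m'$ is within $o(1)$ of such a pair. By (5.2),

$$\|\tilde f(t_m)-\tilde f(t_m')\|_H\le C\delta+o(1).$$

Thus $\|g\|_H\le C\delta$, and letting $\delta\to0$ gives $g=0$.

So $\tilde f(t)\to0$ weakly. The functions $\tilde f(t)$ are uniformly Lipschitz, and therefore they converge to zero uniformly on compact sets.

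*Norm convergence.* The difference $x-y$ is integrable and Lipschitz, so it tends to zero. Hence $y$ is a nonconstant limit trajectory. Let $T$ be its period, and let $\Phi=U_y(T,0)$ act on the complexified space. The generator has finite rank and is norm continuous in time, so $\Phi-I$ is compact.

Suppose that $\Phi$ has an eigenvalue of modulus one. Along the corresponding solution $V$ is constant. Then $\tilde x=0$, and $\tilde f$ is constant and vanishes on $y$. Theorem 2 shows that the eigenvector is zero, so there is no such eigenvalue.

The spectrum of $\Phi$ therefore meets the unit circle at most in the point $1$. For a contraction with this property, the Katznelson–Tzafriri theorem [19] gives $\|\Phi^n(I-\Phi)\|\to0$. The range of $I-\Phi$ is dense, because $\ker(I-\Phi^*)=\ker(I-\Phi)=\{0\}$. Hence $\Phi^n\to0$ strongly.

Applying (5.2) from the time $nT$ now gives

$$\limsup_{t\to\infty}\sqrt{V(t)}\le C\sqrt{V(0)}\int_{nT}^\infty|x-y|\,dt .$$

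The right side tends to zero as $n\to\infty$. $\square$

## 6. Examples

### 6.1 An Oscillator with Two Centers

Take $\sigma=1$ and

$$\dot x_1=x_2,\qquad\dot x_2=-x_1-x_2+f(x),\qquad f=k_{(0,1)}-k_{(0,-1)} .$$

This network is pointed. The origin is the only equilibrium. Its Jacobian has determinant $1$ and trace $2e^{-1/2}-1>0$, so the origin is a source. By the Poincaré–Bendixson theorem, every other trajectory has a periodic orbit as its positive limit set.

From every nonzero initial state, every finite Gaussian lattice of a common width is therefore PE, including the centers far from the orbit. The estimator (1.2) recovers $f$ uniformly on every compact subset of the plane.

### 6.2 The Role of Pointedness

The proof of Theorem 1 uses the Hurwitz property only to know that $A$ is invertible. The proof of Theorem 2 uses it only to know that the trajectory is bounded for $t\ge0$. Consider

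$$\dot x_1=x_2,\qquad\dot x_2=-x_1+k_{(1,0)}(x)+k_{(-1,0)}(x),$$

again with $\sigma=1$. Here $A$ is invertible but not Hurwitz, and the network is not pointed.

The entire function $e^{x\cdot x/2}-2e^{-1/2}\sinh x_1$ is a first integral with compact real level sets. On the closed orbits, the conclusion of Theorem 1 holds and that of Theorem 2 fails. Thus Theorem 2 needs some condition on the centers if only boundedness is assumed.

## 7. Conclusions

For a controllable single input plant with a Hurwitz linear part and a Gaussian network nonlinearity, excitation of Gaussian regressors of a common width does not depend on where their centers lie. Without an input, the only obstruction is an equilibrium in the positive limit set. Under condition (F), one sinusoid removes that obstruction. For pointed networks, Theorem 4 gives the convergence over the spatial domain that was sought in [1], with no PE hypothesis.

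These results are qualitative. A regressor of width $\sigma$ centered at distance $R$ from $\Omega^+$ forces $\gamma\le\Delta e^{-R^2/\sigma^2}$ in (1.4), so distant weights can be learned very slowly. It remains open whether pointedness can be removed from Theorem 2 when $A$ is Hurwitz, and whether Theorem 1 extends to several input channels.
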